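# Selection of Maximal Exploitation by Discounting in Iterated Prisoner's Dilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Two identical learners in the iterated prisoner's dilemma can settle into an unequal relationship. For submodular payoffs and an endless game, Fujimoto and Kaneko found that replicator learning of reactive strategies has a two-dimensional continuum of stable states, with graded degrees of exploitation. Here we let the game continue with probability $\delta<1$ and let the opening move be learned by the same rule. We prove that, for $\delta$ close to 1, stationary exploitation becomes all or nothing. In every submodular prisoner's dilemma, a fixed point is linearly unstable unless it is close to mutual defection, mutual cooperation, or one of the two most unequal states of the continuum. These two states give rise to hyperbolic sinks. We then show that learning drives small inequalities to this maximum. For suitable openings, this happens to arbitrarily small inequalities in every such game, and to all but a vanishing fraction of the continuum as submodularity becomes weak. In an explicit open set of games, almost every small perturbation of a stable, sufficiently cooperative, symmetric state of the continuum ends in maximal exploitation, once $\delta$ is close enough to 1. At $\delta=1$, the same perturbations stay small forever.

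## I. Introduction

When a small inequality appears between equals, it may fade, persist, or grow. We ask how far it can grow when two individuals have the same abilities and both keep improving their own payoffs.

The prisoner's dilemma (PD) is a standard setting for this question. Press and Dyson [1] showed that a player committed to a fixed strategy can exploit an adapting opponent. Fujimoto and Kaneko [2] removed this difference in ability. In their model, both players use reactive strategies [3] and update them by coupled replicator dynamics. If the PD is submodular, there is a two-dimensional family of stable fixed points, almost all of them unequal. The family is neutral, so a small inequality within it stays small. They also computed its most unequal member, which pays $(13/4,7/6)$ for the standard payoff matrix.

Later studies have mostly enlarged the range of outcomes. Baklanov [4] characterized the Nash equilibria in stochastic reactive strategies for long-run average payoffs and found continua of them. Players who also remember their own action can reach a continuum of exploitative cycles [5]. With discounting and long recall of both players' actions, learning satisfies a folk theorem [6]. Gradient learning of reactive strategies has also been studied in populations [7, 8]. In the opposite direction, Kalai, Samet and Stanford [9] showed that subgame perfect equilibria in pure reactive strategies are sensitive to the discount factor. To our knowledge, it has not been determined which of the states in [2] survive discounting, or where the others go.

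In this study, we address both questions for a discount factor close to 1. First, no intermediate degree of exploitation survives as a stable fixed point, whereas the maximal degree does (Theorem 1). Second, large families of intermediate states drift to the maximal one (Theorem 2). Third, in an open set of games, this includes almost every small perturbation of certain stable symmetric states (Theorem 3). Thus the symmetry breaking of [2] can be strengthened so that an arbitrarily small difference produces the largest stable inequality.

## II. Model

The payoffs satisfy $T>R>P>S$ and $2R>T+S$. Throughout, the PD is submodular, that is, $K:=T-R-P+S>0$. We subtract $P$ from all payoffs and divide by $K$, which only rescales learning time. If players 1 and 2 cooperate independently with probabilities $x$ and $y$, they receive $u(x,y)$ and $u(y,x)$, where

$$u(x,y)=by-cx-xy,\qquad b=\frac{T-P}{K},\quad c=\frac{P-S}{K}. \tag{1}$$

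The assumptions on the payoffs become $c>0$ and $\sigma:=b-c-2>0$. We write $\bar z:=1-z$ and $\phi(z):=z\bar z$.

Player 1 cooperates with probability $x_0$ in the opening round. Later, the player cooperates with probability $x_C$ after the other's cooperation and $x_D$ after the other's defection. Player 2 uses $(y_0,y_C,y_D)$. We put

$$p=x_C-x_D,\qquad q=y_C-y_D,\qquad \Delta=1-pq .$$

After each round, the game continues with probability $\delta=1-\varepsilon$.

### A. Discounted game for fixed strategies

The two actions in round $n$ are independent. Their cooperation probabilities obey $x_{n+1}=x_D+py_n$ and $y_{n+1}=y_D+qx_n$. The *cooperation rates* $x=\varepsilon\sum_{n\ge0}\delta^nx_n$ and $y=\varepsilon\sum_{n\ge0}\delta^ny_n$ therefore solve

$$x=\varepsilon x_0+\delta(x_D+py),\qquad y=\varepsilon y_0+\delta(y_D+qx). \tag{2}$$

Let $\xi=x_0-x$ and $\eta=y_0-y$. Player 1's payoff $U=\varepsilon\sum_n\delta^nu(x_n,y_n)$ and player 2's payoff $V$ are

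$$U=u(x,y)-k\xi\eta,\qquad V=u(y,x)-k\xi\eta,\qquad k=\frac{\varepsilon}{\delta(1-\delta pq)} \tag{3}$$

(see the Supporting Information for all derivations and proofs). In particular, $U-V=(b+c)(y-x)$. As in [2], we call $y-x$ the degree of exploitation.

### B. Learning dynamics

We apply the rule of [2] to all three probabilities:

$$\dot x_i=\phi(x_i)\frac{\partial U}{\partial x_i},\qquad \dot y_i=\phi(y_i)\frac{\partial V}{\partial y_i},\qquad i\in\{0,C,D\}. \tag{4}$$

The gradients are

$$\frac{\partial U}{\partial x_0}=\varepsilon g_1-k\eta,\qquad \frac{\partial U}{\partial x_C}=\delta yg_1+\varepsilon q\theta,\qquad \frac{\partial U}{\partial x_D}=\delta\bar yg_1-\varepsilon q\theta, \tag{5}$$

where

$$g_1=\frac{\delta q(b-x)-(c+y)+k(\eta+\delta q\xi)}{1-\delta^2pq},\qquad \theta=-\frac{\xi\eta}{(1-\delta pq)^2}. \tag{6}$$

Here and below, quantities with subscript 2 are obtained by exchanging the players. Where $pq<1$, these formulas extend analytically to $\delta=1$. There the openings are frozen, and Eq. (4) is exactly the model of [2]. We call this case the *endless game*.

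### C. Intuitive interpretation of discounting

Discounting adds the common term $-k\xi\eta$ to both payoffs. It rewards openings on opposite sides of the two cooperation rates. Once $\xi\eta<0$, it also rewards a larger $pq$, because stronger reciprocity prolongs the negative correlation created by the openings.

When $p,q>0$, each player therefore gains by increasing reciprocity at a fixed cooperation rate. This remains possible until the player never forgives a defection or always returns cooperation. The incentive is only of order $\varepsilon$, but it acts in directions in which the endless game has no restoring force.

## III. Analysis of learning equilibrium

### A. Fixed points of the endless game

We recall the continuum of [2]. At $\delta=1$, the equations $g_1=g_2=0$ give

$$p=\frac{c+x}{b-y},\quad q=\frac{c+y}{b-x},\qquad \begin{aligned}x_C&=x+\bar yp, & x_D&=x-yp,\\ y_C&=y+\bar xq, & y_D&=y-xq.\end{aligned} \tag{7}$$

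Let $\Lambda$ be the set of $(x,y)\in(0,1)^2$ for which these four probabilities lie in $[0,1]$. We call its points *states*. On $\Lambda$,

$$0<p,q<r:=\frac{c+1}{b-1}<1 .$$

The half $y>x$ of $\Lambda$ has two edges. The edge $x_D=0$ starts from $(0,0)$, and the edge $y_C=1$ starts from $(1,1)$. They meet only at

$$(x^*,y^*)=\Big(\frac{c}{b+c-1},\ \frac{b}{b+c+1}\Big), \tag{8}$$

which maximizes $y-x$ [2]. We call $(x^*,y^*)$ and $(y^*,x^*)$ the *maximal states*. At every other state, at least one player has both conditional probabilities in $(0,1)$.

To describe stability, put $\alpha_i=\phi(x_i)$, $\beta_i=\phi(y_i)$, and

$$A_1=\alpha_Cy-\alpha_D\bar y,\qquad M_1=\alpha_Cy^2+\alpha_D\bar y^2>0,\qquad \rho_1=\frac{(b-y)A_1}{M_1},$$

$$H=pq(1+\rho_1)(1+\rho_2)-(1-\rho_1)(1-\rho_2). \tag{9}$$

The two eigenvalues transverse to the continuum have negative real parts exactly when $H>0$. Thus the stable continuum of the endless game is $\Sigma:=\{(x,y)\in\Lambda:H>0\}$.

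### B. Fixed points of the discounted game

**Theorem 1.** *Fix a submodular PD.*

*(a) For all $\delta<1$ sufficiently close to 1, Eq. (4) has two hyperbolic sinks with $x_D=0$ and $y_C=1$. Their openings are $(x_0,y_0)=(0,1)$ and $(1,0)$, and their cooperation rates tend to $(x^*,y^*)$ as $\delta\to1$. Exchanging the players gives two more sinks.*

*(b) Fix any neighborhood of the four points $(0,0)$, $(1,1)$, $(x^*,y^*)$, $(y^*,x^*)$. For all $\delta<1$ sufficiently close to 1, every fixed point in $[0,1]^6$ whose cooperation rates lie outside this neighborhood has an eigenvalue with positive real part. The initial conditions that converge to such fixed points form a null set.*

We call the four sinks in (a) the *maximal sinks*. At each of them, the exploiter never forgives, and the exploited player always returns cooperation. For $(T,R,P,S)=(5,3,1,0)$, the only possible limits of stable payoffs are $(1,1)$, $(3,3)$, $(13/4,7/6)$ and $(7/6,13/4)$.

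## IV. Transient dynamics to maximal exploitation

Theorem 1 leaves open the fate of the intermediate states, which might all relax to equality. We now show that this is far from the case.

### A. Characterization of the slow drift

Near $\Sigma$, a trajectory first approaches the continuum and then drifts along it. Let a prime denote the derivative with respect to $\varepsilon$ times the learning time. As $\delta\to1$, the drift obeys

$$(x',y')=-\frac{\xi\eta}{\Delta^2}F(x,y),\qquad x_0'=-\frac{\phi(x_0)\eta}{\Delta},\qquad y_0'=-\frac{\phi(y_0)\xi}{\Delta}, \tag{10}$$

where

$$F=\frac{E_1}{H}\big(\rho_2-1,\ q(1+\rho_2)\big)+\frac{E_2}{H}\big(p(1+\rho_1),\ \rho_1-1\big),\qquad E_1=\frac{(b-y)q\,\alpha_C\alpha_D}{M_1}. \tag{11}$$

The openings set only the speed and the sign of the motion. Its path is determined by the planar field $F$, whose only zeros are the maximal states.

### B. Basin of maximal exploitation

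We say that an *initial condition escalates* if, for all $\delta<1$ sufficiently close to 1, its trajectory under Eq. (4) converges to a maximal sink. The threshold for $\delta$ may depend on the initial condition.

We say that a *state $(x,y)\in\Sigma$ escalates* if every initial condition with the following two properties escalates:

- it converges to $(x,y)$ in the endless game;
- its openings satisfy $(x_0-x)(y_0-y)<0$.

The second property holds, for example, when the players use a common opening strictly between $x$ and $y$.

**Theorem 2.** *(a) In every submodular PD, the whole edge $x_D=0$ lies in $\Sigma$, and every state in some neighborhood of this edge escalates. In particular, there are escalating states with $0<x_C,x_D,y_C,y_D<1$ and arbitrarily small $y-x>0$.*

*(b) Fix $T>P>S$ with $T+S>2P$, and let $R$ increase to $T-P+S$, so that $K\downarrow0$. Then all states of $\Sigma$ escalate, except for a set whose share of the area of $\Sigma$ tends to zero.*

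The next result starts from identical, fully stochastic players and imposes no sign condition on the openings. For $0<z<1$, let $I_z\in(0,1)^6$ be the symmetric pair given by Eq. (7) with $x=y=x_0=y_0=z$.

**Theorem 3.** *Suppose that*

$$1+r^2<\sigma<\sqrt{b+c}. \tag{12}$$

*Then there is $\hat z<1$ such that $(z,z)\in\Sigma$ for all $z\in(\hat z,1)$. For any such $\hat z$ and any $z\in(\hat z,1)$, the pair $I_z$ is Lyapunov stable in the endless game, yet almost every initial condition in some neighborhood of $I_z$ escalates. Consequently, the basins of the maximal sinks fill a fraction of this neighborhood that tends to 1 as $\delta\uparrow1$.*

Condition (12) holds for $(T,R,P,S)=(5,3.25,1,0)$, the matrix used for the sample trajectories in [2]. There one may take $\hat z=23/40$. Two nearly identical players, who would remain nearly equal in the endless game, end with payoffs close to

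$$(1339/391,\ 439/391)\approx(3.42,\ 1.12).$$

The proof shows that this takes four stages.

1. The openings move to opposite sides of the cooperation rates.
2. Both players become more cooperative and approach mutual cooperation.
3. Near mutual cooperation, the ratio $\bar y_C/\bar x_C$ is driven away from 1. One player, say player 2, comes to return cooperation much more reliably than the other.
4. The pair follows the edge $y_C=1$ away from mutual cooperation, until player 1 no longer forgives.

## V. Summary and discussion

We have added a small stopping probability and a learned opening move to the model of [2]. The limits of long learning and of long games then do not commute. In the endless game, a small inequality in $\Sigma$ is preserved. In a long discounted game, no intermediate degree of exploitation is stable at rest. In the situations of Theorems 2 and 3, the inequality approaches its maximum on a learning time scale of order $1/(1-\delta)$.

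The results have three limitations. First, they concern $\delta$ close to 1 and give no explicit threshold. Second, Theorem 1 classifies fixed points and does not assert that every trajectory converges. Third, we have not shown that all unequal states of $\Sigma$ escalate, because Eq. (10) ceases to apply if an orbit reaches $H=0$. In particular, the standard matrix $(5,3,1,0)$ has $\sigma=1$, so it is covered by Theorems 1 and 2(a) but not by Theorem 3.

Within these limits, the initial difference between the players can be arbitrarily small while the final difference is set by the payoff matrix alone. The route to it can even pass through a period of increasing cooperation.

---

# Supporting Information

We use two standard results.

**Fenichel's theorem [10].** Let $\dot z=f(z,\varepsilon)$ be smooth. Let $\mathcal M$ be a manifold of fixed points at $\varepsilon=0$ whose transverse eigenvalues have negative real parts. Near any compact piece of $\mathcal M$, the following hold for small $\varepsilon$.

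- There is a locally invariant manifold $\mathcal M_\varepsilon$, and a projection $\pi_\varepsilon$ onto it from a neighborhood independent of $\varepsilon$. Both are $C^2$ jointly in $z$ and $\varepsilon$. The map $\pi_0$ sends a point to its limit under the flow at $\varepsilon=0$.
- The orbit of $z$ approaches that of $\pi_\varepsilon z$ exponentially, as long as the latter stays over the piece.
- The vector field on $\mathcal M_\varepsilon$, divided by $\varepsilon$, converges in $C^1$ to a *reduced field* on $\mathcal M$.

**Avoidance of unstable points.** For a smooth flow, the points that converge to some fixed point having an eigenvalue with positive real part form a null set. This holds even when the fixed points are not isolated. It follows from the center-stable manifold theorem [11, Theorem III.7] by the countable covering argument of [12].

## S1. Derivation of the learning dynamics

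Each player's action depends only on the other's previous action and on fresh randomness. Independence within a round therefore follows by induction.

By Eq. (2), $x_{n+1}-x=p(y_n-y)-\varepsilon\xi/\delta$, and similarly for player 2. Hence $Q:=\varepsilon\sum_n\delta^n(x_n-x)(y_n-y)$ satisfies

$$Q=\varepsilon\xi\eta+\delta\big(pq\,Q+\varepsilon^2\xi\eta/\delta^2\big).$$

This gives $Q=k\xi\eta$, which proves Eq. (3).

When only player 1's strategy varies, Eq. (2) gives

$$dy=\delta q\,dx,\qquad (1-\delta^2pq)\,dx=\varepsilon\,dx_0+\delta y\,dx_C+\delta\bar y\,dx_D .$$

Equation (3) gives $dU=(1-\delta^2pq)g_1\,dx-k\eta\,dx_0+\varepsilon q\theta\,dp$. Together these prove Eq. (5).

Now let $\delta=1$, and write

$$g=\begin{pmatrix}g_1\\ g_2\end{pmatrix},\qquad M=\begin{pmatrix}M_1&0\\0&M_2\end{pmatrix},\qquad N=\frac1\Delta\begin{pmatrix}1&p\\ q&1\end{pmatrix}.$$

Then $\dot p=A_1g_1$, $\dot q=A_2g_2$ and $(\dot x,\dot y)^{\mathrm T}=NMg$. To first order at a state of $\Lambda$, we have $\Delta\dot g_1=(b-x)\dot q-q\dot x-\dot y$. Thus the linearization is $\dot g=Jg$, where

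$$J=\frac1{\Delta^2}\begin{pmatrix}-2q&m_2\\ m_1&-2p\end{pmatrix}M,\qquad m_i=\Delta\rho_i-1-pq. \tag{S1}$$

The trace is negative. Since $4pq-m_1m_2=\Delta H$, the determinant has the sign of $H$. This proves the criterion in §III A.

## S2. Analysis of the slow drift

### A. The reduced field

Let $\mathcal M$ consist of the strategies (7) with $(x,y)\in\Sigma$ and arbitrary openings. All formulas extend slightly beyond the faces of $[0,1]^6$, so Fenichel's theorem also applies at the edges of $\Sigma$.

Equations (4) and (5) give, for every $\delta$, the exact identity

$$\bar y\alpha_D\dot x_C-y\alpha_C\dot x_D=\varepsilon\theta\,q\alpha_C\alpha_D .$$

Restrict it to $\mathcal M_\varepsilon$, divide by $\varepsilon$, and let $\varepsilon\to0$. The reduced field then has $(x',y')=\theta F$, where derivatives along $F$ satisfy

$$\bar y\alpha_Dx_C'-y\alpha_Cx_D'=q\alpha_C\alpha_D,\qquad \bar x\beta_Dy_C'-x\beta_Cy_D'=p\beta_C\beta_D. \tag{S2}$$

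By Eq. (7), the first left-hand side equals

$$-A_1(x'-py')+M_1p',\qquad\text{with}\quad p'=\frac{x'+py'}{b-y}. \tag{S3}$$

So Eq. (S2) reads

$$(1-\rho_1)x'+p(1+\rho_1)y'=E_1,\qquad q(1+\rho_2)x'+(1-\rho_2)y'=E_2 .$$

Its determinant is $-H$, and its solution is Eq. (11). The equations for the openings in Eq. (10) follow from Eq. (5), because $g\to0$ on $\mathcal M_\varepsilon$.

The field $F$ vanishes only if $E_1=E_2=0$, that is, only at a maximal state. By Eq. (S2), it is tangent to the edges. By symmetry, it is tangent to the diagonal. Let $\mathcal B$ be the set of states whose forward $F$-orbit stays in $\Sigma$ and converges to a maximal state.

### B. The edge $x_D=0$

**Lemma 1.** *The edge $x_D=0$ lies in $\mathcal B$, and the maximal states are hyperbolic sinks of $F$. Hence $\mathcal B$ is relatively open in $\Lambda$.*

*Proof.* The edge is the curve $y=bx/(c+2x)$ with $0<x\le x^*<1/2$. On it, $p=x/y$, $\rho_1=(b-y)/y$ and $b-2y=c/p$. Therefore

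$$yH=2bpq+(c/p-bpq)(1-\rho_2).$$

Both $p$ and $q$ increase along the edge, and $pq=rc/b$ at $(x^*,y^*)$. So $bpq<c<c/p$, and $H>0$ will follow from $A_2<0$.

Equation (7) gives

$$A_2=(2x-1)\big(\phi(y)+q^2\phi(x)\big)+2q(1-2y)\phi(x).$$

This is negative if $x<1/2\le y$. If $x<y<1/2$, it is less than $(2x-1)\phi(x)(1-q)^2<0$. Thus the edge lies in $\Sigma$.

On the edge $E_1=0$, so Eq. (11) gives $x'>0$ for $x<x^*$. Every orbit on the edge therefore converges to $(x^*,y^*)$.

At $(x^*,y^*)$, the left-hand sides of Eq. (S2) are nonzero multiples of $x_D'$ and $y_C'$. Since $H\ne0$, the functions $x_D$ and $\bar y_C$ are local coordinates. Linearizing Eq. (S2) gives $x_D'=-(q/y)x_D$ and $(\bar y_C)'=-(p/\bar x)\bar y_C$. ∎

### C. Proofs of Theorems 1(a) and 2(a)

Consider Eq. (10) at a maximal state with openings $(0,1)$ or $(1,0)$. There $\theta>0$, and the Jacobian is block diagonal. One block is $\theta$ times the Jacobian of $F$. The other eigenvalues are $-|\eta|/\Delta$ and $-|\xi|/\Delta$. These four points are thus hyperbolic sinks of the reduced field.

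By Fenichel's theorem, they continue to hyperbolic sinks of Eq. (4), each attracting a neighborhood independent of $\varepsilon$. For $(x^*,y^*)$, this neighborhood meets the closed invariant face on which $x_D=0$, $y_C=1$ and the openings have the given values. The sink therefore lies in that face. This proves Theorem 1(a).

**Lemma 2.** *Every solution of Eq. (10) that starts with $(x,y)\in\mathcal B$ and $\xi\eta<0$ converges to one of these four points. Consequently, every state of $\mathcal B$ escalates.*

*Proof.* By symmetry, assume $\xi<0<\eta$. On the boundary of this quadrant, $(x,y)$ is at rest. If $\xi=0<\eta$, then $\xi'=-\phi(x)\eta/\Delta<0$. If $\xi<0=\eta$, then $\eta'>0$. Points with $\xi=\eta=0$ are fixed. So the quadrant is forward invariant.

It follows that $(x,y)$ moves forward along its $F$-orbit, whose closure is a compact subset of $\Sigma$. The openings are monotone. Hence the solution converges to a fixed point.

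For small $\xi$ and $\eta$ in the quadrant,

$$(\eta-\xi)'=\frac{\phi(y_0)|\xi|+\phi(x_0)\eta}{\Delta}+O(|\xi\eta|)>0 .$$

So the limit does not have $\xi=\eta=0$. At a fixed point, $\xi=0$ makes $x_0$ interior and forces $\eta=0$, and conversely. The limit therefore has $\xi<0<\eta$, which forces $x_0=0$, $y_0=1$ and $F=0$.

Now take an initial condition whose limit in the endless game is the starting point of such a solution. For small $\varepsilon$, continuous dependence brings its trajectory arbitrarily close to that limit in a fixed time. By Fenichel's theorem, the trajectory then follows Eq. (10) for any bounded slow time. It therefore enters the fixed neighborhood attracted by a maximal sink. ∎

Lemmas 1 and 2 prove Theorem 2(a), since the edge accumulates at $(0,0)$.

## S3. Instability of the other fixed points

We prove Theorem 1(b). Take a sequence $\delta\uparrow1$ and corresponding fixed points with no eigenvalue of positive real part. Pass to a subsequence along which the strategies and the cooperation rates converge. We must show that the limit of $(x,y)$ is one of the four listed points. The statement about null sets then follows from the avoidance of unstable points.

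If $x_i\in\{0,1\}$, then $(1-2x_i)\,\partial U/\partial x_i$ is an eigenvalue. Otherwise $\partial U/\partial x_i=0$. Hence

$$\partial U/\partial x_i>0\ \Rightarrow\ x_i=1,\qquad \partial U/\partial x_i<0\ \Rightarrow\ x_i=0, \tag{S4}$$

and likewise for player 2.

**Case (1): $pq\to1$.** The effect of $x_n$ on player 1's discounted payoff from round $n$ onward is

$$G_n=\sum_{j\ge0}(\delta^2pq)^j\big[\delta q(b-x_{n+2j+1})-c-y_{n+2j}\big].$$

By the chain rule,

$$\frac{\partial U}{\partial x_0}=\varepsilon G_0,\qquad \frac{\partial U}{\partial x_C}=\varepsilon\sum_{n\ge1}\delta^ny_{n-1}G_n,\qquad \frac{\partial U}{\partial x_D}=\varepsilon\sum_{n\ge1}\delta^n\bar y_{n-1}G_n .$$

If $p,q\to1$, then eventually all $G_n$ are positive, because $b-1>c+1$. Equation (S4) gives $x_0=y_0=1$ and then $x_C=y_C=1$. So $(x,y)=(1,1)$.

If $p,q\to-1$, then eventually all $G_n$ are negative. This gives $x_0=y_0=0$ and then $x_D=0$, contradicting $p\to-1$.

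In the remaining cases $pq<1$ in the limit, and Eq. (S4) passes to the limit. There $x=yx_C+\bar yx_D$. So $g_1>0$ implies $x=1$, and $g_1<0$ implies $x=0$.

**Case (2): the limit of $(x,y)$ is on the boundary of the square.** We argue in the limit, as in [2]. If $x=0<y$, then $x_C=0$, so $p\le0$ and $g_2<0$. This gives $y=0$, a contradiction. If $x=1>y$, then $x_D=1$, so again $p\le0$ and $y=0$. This is the previous situation with the players exchanged. By symmetry, only $(0,0)$ and $(1,1)$ remain.

**Case (3): the limit has $0<x,y<1$.** Then $g=0$ in the limit, so the limit lies in $\Lambda$. Suppose that it is not a maximal state. Exchanging the players if necessary, we have $0<x_C,x_D<1$ far enough along the sequence.

Equation (5) then gives $g_1=\theta=0$ exactly. Since $0<q<1$, one of $y_C,y_D$ is interior, so $g_2=0$. If $\xi=0$, then $x_0$ is interior and Eq. (5) gives $\eta=0$. The converse holds too. Thus

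$$g=0,\qquad w:=(\xi,\eta)^{\mathrm T}=0 .$$

The vector field is a linear combination of these four functions. Its Jacobian therefore has the same nonzero eigenvalues as the linearized system for $(g,w)$.

The only terms of the field that are linear in $w$ are $(\dot x_0,\dot y_0)^{\mathrm T}=\varepsilon(\Gamma+o(1))w$. By Eqs. (2) and (6), the derivatives of $(x,y)$ and of $g$ with respect to $(x_0,y_0)$ are $\varepsilon(N+o(1))$ and $\varepsilon(B+o(1))$, respectively. Here

$$\Gamma=-\frac1\Delta\begin{pmatrix}0&\phi(x)\\ \phi(y)&0\end{pmatrix},\qquad B=-\frac1{\Delta^2}\begin{pmatrix}q&pq\\ pq&p\end{pmatrix}$$

are evaluated at the limit. The linearized system is thus

$$\dot g=J_\varepsilon g+\varepsilon^2(B\Gamma+o(1))w,\qquad \dot w=-(NM+o(1))g+\varepsilon(\Gamma+o(1))w,$$

with $J_\varepsilon\to J$. Let $\chi$ be its characteristic polynomial, and put

$$\tau=-\operatorname{tr}J>0,\qquad \nu_0=\frac{\sqrt{\phi(x)\phi(y)}}{\Delta},\qquad d_\varepsilon=\frac{\det J_\varepsilon}{\varepsilon},\qquad Z=NM\operatorname{adj}(-J)B .$$

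For $2\times2$ blocks, we have

$$\det\begin{pmatrix}X&-\varepsilon Y\\ L&W\end{pmatrix}=\det X\det W+\varepsilon\operatorname{tr}\big(\operatorname{adj}(W)L\operatorname{adj}(X)Y\big)+O(\varepsilon^2).$$

Apply this to $\chi(\varepsilon\nu)$ after removing a factor $\varepsilon$ from each of the last two columns. Since $\operatorname{adj}(\nu-\Gamma)=\nu+\Gamma$ and $\Gamma^2=\nu_0^2$, we obtain, locally uniformly in $\nu$,

$$\varepsilon^{-3}\chi(\varepsilon\nu)=\big(d_\varepsilon+\tau\nu+o(1)\big)\big(\nu^2-\nu_0^2+o(1)\big)+\nu\operatorname{tr}(Z\Gamma)+\nu_0^2\operatorname{tr}Z+o(1).$$

Suppose that $|d_\varepsilon|\to\infty$ along a subsequence. After division by $d_\varepsilon$, Hurwitz's theorem gives a root near $\nu_0>0$, a contradiction.

We may therefore assume that $d_\varepsilon\to d\in\mathbb R$. Then $\det J=0$, and the limiting cubic

$$\tau\nu^3+d\nu^2+\big(\operatorname{tr}(Z\Gamma)-\tau\nu_0^2\big)\nu+\nu_0^2(\operatorname{tr}Z-d)$$

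has no root with positive real part. All its coefficients are then nonnegative, so

$$\operatorname{tr}Z\ge0,\qquad \operatorname{tr}(Z\Gamma)>0. \tag{S5}$$

Multiplying out with Eq. (S1) gives

$$Z=-\frac{M_1M_2}{\Delta^4}\begin{pmatrix}pqs&pz_1\\ qz_2&pqs\end{pmatrix},\qquad \begin{aligned}s&=\rho_1+\rho_2,\\ z_1&=pq(\rho_1+1)+\rho_2-1,\\ z_2&=pq(\rho_2+1)+\rho_1-1.\end{aligned}$$

The first inequality in Eq. (S5) gives $s\le0$, so $z_1+z_2=(1+pq)s-2\Delta<0$. Since $\det Z=0$, we also have $z_1z_2=pqs^2\ge0$. Thus $z_1,z_2\le0$, and the off-diagonal entries of $Z$ are nonnegative. It follows that $\operatorname{tr}(Z\Gamma)\le0$, contradicting Eq. (S5). ∎

## S4. Weak submodularity

We prove Theorem 2(b). Here $\kappa:=c/b\in(0,1)$ is fixed and $1/b\to0$. In the limit $p=q=\kappa$. The closure of $\Lambda$ becomes the square $(x_D,y_D)\in[0,1-\kappa]^2$, with

$$x=\frac{x_D+\kappa y_D}{1-\kappa^2},\qquad y=\frac{y_D+\kappa x_D}{1-\kappa^2}.$$

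Moreover,

$$H/b^2\to-(1-\kappa^2)\frac{A_1A_2}{M_1M_2}.$$

The zero set of the limiting polynomial $A_1A_2$ is null. Hence the indicator of $\Sigma$ converges almost everywhere to that of the union of $\mathcal W:=\{A_1>0>A_2\}$ and its mirror image. The set $\mathcal W$ contains the corner $(0,1-\kappa)$ of the square, so it has positive area. By Lemma 2, it suffices to show that every compact subset of the interior of $\mathcal W$ lies in $\mathcal B$ for large $b$.

By Eqs. (S2) and (S3), $F$ depends analytically on $1/b$ near zero wherever $A_1A_2\ne0$. Its limit is

$$x_D'=-\kappa\,\alpha_C\alpha_D/A_1,\qquad y_D'=-\kappa\,\beta_C\beta_D/A_2 .$$

In $\mathcal W$, this flow lowers $x_D$ and raises $y_D$. We claim that both operations preserve $\mathcal W$.

Clearly $A_1$ increases with $y_D$. At a zero of $A_1$, we have $y=\alpha_D/(\alpha_C+\alpha_D)$, and

$$(\alpha_C+\alpha_D)\frac{\partial A_1}{\partial x_D}=\kappa\left[\frac{(\alpha_C+\alpha_D)^2}{1-\kappa^2}-(x_Cx_D+\bar x_C\bar x_D)\right].$$

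This is negative, because $x_C-x_D=\kappa$ implies

$$\alpha_C+\alpha_D\le\frac{1-\kappa^2}{2}\le x_Cx_D+\bar x_C\bar x_D .$$

So $A_1$ can cross zero only downward as $x_D$ increases, and both operations preserve $A_1>0$. The same two facts with the players exchanged show that they preserve $A_2<0$. This proves the claim.

An orbit starting at $(x_D,y_D)\in\mathcal W$ therefore stays in the compact rectangle $[0,x_D]\times[y_D,1-\kappa]\subset\mathcal W$. It converges monotonically to the only zero there, namely $(0,1-\kappa)$. This zero is a hyperbolic sink, by the linearization in Lemma 1. Its continuation to small $1/b>0$ is $(x^*,y^*)$.

Attraction of a compact set to a hyperbolic sink persists under $C^1$-small perturbations. The perturbed orbits stay near a compact subset of $\mathcal W$, so $H>0$ along them. They stay in $\Lambda$ because its edges are invariant. ∎

## S5. Symmetry breaking between identical players

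We prove Theorem 3, following the route of §IV B backward.

### A. The edge $y_C=1$

**Lemma 3.** *If $\sigma>1+r^2$, the edge $y_C=1$ lies in $\mathcal B$.*

*Proof.* On this edge, $x<y$, $\bar y=q\bar x$, $\bar x_C=\Delta\bar x$ and $\rho_2=-(b-x)/\bar x$. Hence

$$\bar xH=(\rho_1-1)(b+1-2x)-pq(b-1)(\rho_1+1).$$

Since $pq<r^2$ and $b+1-2x>b-1$, we have $H>0$ whenever $\rho_1>(1+r^2)/(1-r^2)$.

Equation (7) and $x<y$ give $qx\le py$. So $qx_D\le py(1-q)\le py\Delta$, and

$$(1-p)x_Cy-x_D=\bar x\,(py\Delta-qx_D)\ge0 .$$

It follows that

$$\zeta:=\frac{\alpha_D\bar y}{\alpha_Cy}\le\frac{qx_D}{\Delta x_Cy}\le\frac{(1-p)q}{\Delta}=\frac{c+y}{b+c}<1 .$$

Therefore

$$\rho_1=\frac{(b-y)(1-\zeta)}{y+\zeta\bar y}\ge\frac{(b-1)^2}{b+c}=\frac{\sigma}{1-r^2}>\frac{1+r^2}{1-r^2}.$$

Thus the edge lies in $\Sigma$. On it $E_2=0$ and $\rho_2<1$, so Eq. (11) gives $x'<0$ for $x>x^*$. ∎

### B. Passage near mutual cooperation

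**Lemma 4.** *Under Eq. (12), every state sufficiently close to $(1,1)$ lies in $\Sigma$. Such a state lies in $\mathcal B$ unless it is on the diagonal, where $F$ points toward $(1,1)$.*

*Proof.* Put $a_1=\bar x_C$ and $a_2=\bar y_C$. Equation (7) gives

$$\bar x=\frac{a_1+pa_2}{\Delta},\qquad \bar y=\frac{a_2+qa_1}{\Delta}.$$

So $(a_1,a_2)$ are analytic coordinates near $(1,1)$. In them, $\Lambda$ is the nonnegative quadrant without the origin, and the diagonal is $a_1=a_2$. By symmetry, we may write $a_2=\lambda a_1$ with $0\le\lambda\le1$.

At $(1,1)$ we have $p=q=r$, $\alpha_D=r(1-r)$, and

$$-dx_D=da_1-\frac{(1+r^2)\,da_1+2r\,da_2}{(b-1)(1-r^2)}.$$

For $\lambda>0$, the first equation in (S2) can be written as

$$-\frac{\bar y}{x_C}(\ln a_1)'-\frac{y}{\alpha_D}x_D'=q .$$

Multiply it and its counterpart for player 2 by $\sigma r(1-r^2)$, and use $\sigma=(b-1)(1-r)$. With $\ell:=\sigma(1+r-r^2)-(1+r^2)$, we obtain

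$$a_1\left[\begin{pmatrix}\ell-\sigma r\lambda&-2r\lambda\\ -2r&\ell\lambda-\sigma r\end{pmatrix}+O(a_1)\right]\begin{pmatrix}(\ln a_1)'\\ (\ln a_2)'\end{pmatrix}=\sigma r^2(1-r^2)\begin{pmatrix}1\\1\end{pmatrix}+O(a_1). \tag{S6}$$

The error terms are analytic in $(a_1,\lambda)$ up to $a_1=0$ and $\lambda\in\{0,1\}$. The displayed matrix has determinant $-\Phi$, where

$$\Phi=\ell\sigma r(1-\lambda)^2+\lambda\big(4r^2-(\ell-\sigma r)^2\big).$$

The first inequality in Eq. (12) gives $\ell>0$. The inequality $|\ell-\sigma r|<2r$ is equivalent to

$$\frac{1-r}{1+r}<\sigma<\frac{1+r}{1-r}=\frac{b+c}{\sigma},$$

which also follows from Eq. (12). Thus $\Phi>0$ on $[0,1]$.

For small $a_1$ and $\lambda>0$, the system (S2) is therefore nonsingular, so $H\ne0$. For $\lambda=0$, Lemma 3 gives $H>0$. By connectedness, $H>0$ at all states near $(1,1)$.

Solve Eq. (S6) and rescale time by a positive factor. This gives

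$$(\ln a_1)'=\sigma r-(\ell+2r)\lambda+O(a_1),\qquad (\ln\lambda)'=-(1-\lambda)\big(\sigma r+\ell+2r+O(a_1)\big).$$

The last error term carries the factor $1-\lambda$ because the diagonal is invariant. For small $a_1$, the first rate is negative at $\lambda=1$ and positive at $\lambda=0$. In particular, $F$ points toward $(1,1)$ on the diagonal.

Choose $a^\circ>0$ and $0<\lambda_0<\lambda_1<1$ so that the following hold for $a_1\le a^\circ$.

- The rate $(\ln\lambda)'$ is at most a negative constant times $1-\lambda$.
- The rate $(\ln a_1)'$ is negative for $\lambda\ge\lambda_1$.
- The rate $(\ln a_1)'$ is at least a positive constant for $\lambda\le\lambda_0$.

By Lemma 3 and the openness of $\mathcal B$, we can decrease $\lambda_0$ so that the segment $\{a_1=a^\circ,\ \lambda\le\lambda_0\}$ lies in $\mathcal B$.

Consider an orbit starting with $\lambda<1$. While $\lambda\ge\lambda_1$, the value of $a_1$ decreases. The passage from $\lambda_1$ to $\lambda_0$ takes a bounded rescaled time, so it multiplies $a_1$ by a bounded factor. If the initial $a_1$ is small enough, the orbit therefore reaches $\lambda\le\lambda_0$ with $a_1<a^\circ$. After that, $a_1$ increases until the orbit meets the segment. ∎

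### C. Completion of the proof

Lemma 4 gives the existence of $\hat z$. Fix $z\in(\hat z,1)$. Since $(z,z)\in\Sigma$, the pair $I_z$ lies on a transversally attracting manifold of fixed points of the endless game, so it is Lyapunov stable there.

On the diagonal above $\hat z$, the field $F$ has no zero, so it points toward $(1,1)$ throughout. The orbit of $(z,z)$ thus enters the neighborhood of Lemma 4 in finite time, and so do all nearby orbits. Hence $(z,z)$ has a neighborhood $\mathcal N$ whose off-diagonal points all lie in $\mathcal B$.

Consider a solution of Eq. (10) that starts near $I_z$ with $x\ne y$ and $\xi\eta\ne0$. If $\xi\eta<0$, Lemma 2 applies. If $\xi\eta>0$, then for as long as this remains true,

$$(|\xi|+|\eta|)'=-\frac{\phi(x_0)|\eta|+\phi(y_0)|\xi|}{\Delta}+O(|\xi\eta|).$$

So $|\xi|+|\eta|$ decays exponentially, and the displacement of $(x,y)$ is at most quadratic in its initial value. The state therefore stays in $\mathcal N$ and off the diagonal. There are two possibilities.

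- The solution reaches $\xi\eta=0$ at a point with $(\xi,\eta)\neq(0,0)$. It then crosses into $\xi\eta<0$, and Lemma 2 applies.
- The solution converges to a fixed point with $\xi=\eta=0$. Such a point has the eigenvalue $\sqrt{\phi(x)\phi(y)}/\Delta>0$, so this occurs only for a null set of starting points.

Thus almost every point of $\mathcal M$ near $I_z$ converges under Eq. (10) to one of the four sinks. The projection $\pi_0$ is a submersion near $I_z$, so preimages of null sets are null. As in the proof of Lemma 2, almost every initial condition near $I_z$ escalates. The statement about the basins follows by dominated convergence. ∎

### D. The example

On the diagonal $x=y=z$, put $h=1-2\phi(z)(1-p)$. Direct substitution gives

$$\rho_1=\rho_2=\frac{(b-c-2z)(2z-1)}{h},\qquad \frac{1+p}{1-p}=\frac{b+c}{b-c-2z}.$$

The condition $H>0$ reads $(1-p)/(1+p)<\rho_1<(1+p)/(1-p)$. It is therefore equivalent to

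$$h<(b+c)(2z-1)\qquad\text{and}\qquad (b-c-2z)^2(2z-1)<(b+c)h .$$

For $(5,3.25,1,0)$ we have $b=16/3$, $c=4/3$, $\sigma=2$ and $r=7/13$, so Eq. (12) holds. For $z\ge1/2$ we have $p>1/3$, and hence $2/3<h\le1$. The first inequality then holds for $z>23/40$. The second holds because $(4-2z)^2(2z-1)\le4<40/9$. Finally, $(x^*,y^*)=(4/17,16/23)$, which gives the payoffs stated in §IV B.
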